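# How Far Apart Are the Two Minimax Problems for Confidence Sets?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A confidence set may be called minimax because it minimizes maximum expected volume at a fixed level, or because it is minimax for a loss that combines volume and coverage linearly. Casella and Hwang (1991) gave a condition under which the two notions agree. We measure the gap that opens when the condition fails. In any model, with randomization allowed, the gap is at most $1/4$ if the weight on volume is constant, and at most $1/2$ if the weight depends on the parameter. Both constants are sharp. We then consider a $p$-variate normal mean with unknown variance, volume scaled by $\sigma^p$, and $|\theta|\le m\sigma$. As $m\to\infty$, with dimension, degrees of freedom and level fixed, the linear-loss minimax risk lies below the risk of the usual set by $(\pi^2A+o(1))/(\log m)^2$, for an explicit $A>0$. Sets that keep the nominal level can obtain asymptotically one quarter of this gain, and no more. The minimax expected volume falls only by order $m^{-2}$. With no bound on $|\theta|/\sigma$, the usual set is dominated under the linear loss in every dimension, with a gain asymptotic to $A/\{4\log^2(|\theta|/\sigma)\}$, and this constant cannot be increased.

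*Key words and phrases:* Confidence sets, minimax estimation, duality gap, bounded signal-to-noise ratio, Hardy's inequality.

## 1. Introduction

Volume and coverage can enter a minimax problem in two ways. One may fix the confidence coefficient and minimize the largest expected volume. One may instead subtract coverage from a multiple of volume and minimize the largest risk. Casella and Hwang (1991) call the solutions $\alpha$-minimax and $k$-minimax. Extending Blyth (1951), they prove that the two problems are equivalent when some $k$-minimax procedure has its worst volume and its worst coverage at the same parameter values. They use this to show that the usual sphere for a normal mean with unknown variance is minimax in both senses. In the remark following their Theorem 3.5, they suggest that the sphere is probably not admissible under their loss.

This paper determines how far those results can be taken. We first ask how much of the equivalence survives with no hypothesis, and find the sharp bound on the difference between the two minimax values. We then show that in the normal problem the equivalence is destroyed by any sufficiently large finite bound $m$ on the signal-to-noise ratio. Both minimax values converge to the unrestricted one, but the first does so at rate $m^{-2}$ and the second at rate $(\log m)^{-2}$. The same analysis gives the largest improvement on the usual sphere that is possible at large signal-to-noise ratios.

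Earlier work mostly treats one criterion at a time. Hooper (1982) obtains $\alpha$-minimax sets by invariance. Evans, Hansen and Stark (2005) characterize them by duality and treat bounded normal means. Cohen and Sackrowitz (1984) relate vector risks to random linear combinations. Casella, Hwang and Robert (1993) and Kabaila (2013) study the generalized Bayes intervals produced by linear losses. For $p\le2$, Leeb and Kabaila (2017) prove that the usual set is admissible with respect to coverage and expected volume conditional on the variance estimate. We know of no earlier sharp bound on the gap between the two minimax values, and of no earlier rates for the linear loss with unknown variance.

Several of our tools come from point estimation. Levit (1980) and Bickel (1981) showed that the second-order minimax gain for a bounded normal mean with known variance is a Dirichlet eigenvalue of order $m^{-2}$. We use their trigonometric priors and the associated Riccati equation, on a logarithmic scale. The use of differential inequalities to find improvements follows Brown (1979), and adjusting a scale estimate by means of $|X|/S$ is the idea of Stein (1964). Kortbi and Marchand (2012) study point estimation under a bounded signal-to-noise ratio.

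Section 2 gives the general bound, and Section 3 treats the normal distribution. Three lemmas stated in Section 3 are proved in the Appendix.

## 2. The Minimax Gap

Let $X\sim P_\gamma$, $\gamma\in\Omega$, and let $\theta=\theta(\gamma)\in R^p$ be the quantity to be estimated. Following Joshi (1969), a *procedure* is a Borel function $\lambda(x,t)\in[0,1]$, the probability that $t$ is included when $x$ is observed. Its coverage, expected size and risk are
$$P(\gamma,\lambda)=E_\gamma\lambda(X,\theta),\qquad V(\gamma,\lambda)=E_\gamma\Big[k\int\lambda(X,t)\,dt\Big],\qquad R=V-P .$$
The weight $k>0$ is either a constant or a function of $(x,\gamma)$.

**Definition 2.1.** The $k$-minimax value and the $\alpha$-minimax value are
$$r=\inf_\lambda\sup_\gamma R,\qquad v(\alpha)=\inf\{\sup_\gamma V:\ \inf_\gamma P\ge1-\alpha\}.$$
The *componentwise value* is
$$r^*=\inf_\alpha\{v(\alpha)-(1-\alpha)\}=\inf_\lambda\{\sup_\gamma V-\inf_\gamma P\},$$
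and the *minimax gap* is $r^*-r$.

Clearly $-1\le r\le r^*\le0$. In the notation of Casella and Hwang, $\mathcal G_k$ is the class of procedures attaining $r$. The class $\mathcal G^*$ consists of the procedures for which $V\to\sup V$ and $P\to\inf P=1-\alpha$ along one parameter sequence. Their equivalence theorems assume that $\mathcal G_k\cap\mathcal G^*\ne\emptyset$.

This assumption holds for some $\alpha$ exactly when the gap is zero and $r^*$ is attained. Indeed, $\sup R\le\sup V-\inf P$ for every procedure of bounded size, with equality exactly when such a sequence exists.

Define $j(u)=u(1-u)$ for $0\le u\le1/2$, and $j(u)=1/4$ for $u\ge1/2$.

**Theorem 2.1.**

(i) *If $k$ is constant, then $r^*-r\le j(1+r)\le1/4$.*

(ii) *For an arbitrary weight, $r^*-r\le\min(1+r,-r)\le1/2$.*

(iii) *For each $g\in[1/4,1)$ there is a sequence of models with constant weight in which $r\to-g$ and $r^*-r\to j(1-g)$. For each $g\in[1/2,1)$ there is a sequence with parameter-dependent weight in which $r\to-g$ and $r^*-r\to1-g$.*

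**Proof.** Take $g<-r$ and a procedure $\lambda$ with $R\le-g$ everywhere. Then $P\ge g$ and $V\le1-g$. Letting $g\uparrow-r$ gives $r^*\le1+2r$, which together with $r^*\le0$ proves (ii).

For (i), put $\Phi(x)=k\int\lambda(x,t)\,dt$ and
$$\lambda'(x,t)=\{1-\Phi(x)\}_+\,\lambda(x,t).\tag{2.1}$$
Since $\lambda'\ge\lambda-\Phi$, the coverage of $\lambda'$ is at least $P-V\ge g$. The function $j$ is concave and nondecreasing, and $j(u)\ge u(1-u)_+$. Therefore
$$V(\gamma,\lambda')=E_\gamma[\Phi(1-\Phi)_+]\le j(E_\gamma\Phi)\le j(1-g).$$
Thus $r^*\le j(1-g)-g$, and (i) follows.

For (iii), put $w=\min(1/2,1-g)$. Put $a=g-w(1-w)$ in the first case and $a=g-w$ in the second, so that $0\le a\le1-w$. Let $\theta=\gamma\in[-1,Nw)$. Cut $[0,Nw)$ into blocks $I_1,\dots,I_N$ of length $w$, and cut each block into $N$ equal cells. Cut $[-1,0)$ into intervals $J_1,\dots,J_N$ of length $1/N$. The observation is generated as follows.

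- If $\gamma\in J_i$, then $X=i$.
- If $\gamma\in I_i$, then $X=i$ with probability $w$, $X$ names the cell containing $\gamma$ with probability $a$, and $X=0$ otherwise.

The weight is $1$ on $[-1,0)$ and $k_N$ on $[0,Nw)$. Here $k_N=1$ in the first case and $k_N=N^{-1/2}$ in the second.

Consider the procedure that reports $I_i\cup J_i$ when $X=i\ge1$, the named cell when there is one, and the empty set when $X=0$. On $[-1,0)$ it has $P-V=1-w-1/N$. On $[0,Nw)$ it has $P-V\ge a+w-k_Nw^2-1/N$. Hence $\limsup r\le-g$ in both cases.

Now take any procedure and let $v=\sup V$. The parameters in $J_i$ show that $\int\lambda(i,t)\,dt\le v$ for $1\le i\le N$. The parameters in $[0,Nw)$ show that $k_N(1-a-w)\int\lambda(0,t)\,dt\le v$. Averaging the coverage over $[0,Nw)$ gives
$$\inf P\le a+v+\frac{v}{k_NNw}.$$
Only $v\le1$ need be considered, so $\liminf r^*\ge-a$. This lower bound equals $-g+j(1-g)$ in the first case and $1-2g$ in the second. The upper bounds $r+j(1+r)$ and $1+2r$ for $r^*$ are continuous and strictly increasing in $r$. This forces $r\to-g$ and $r^*\to-a$. $\square$

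**Remark.** The construction (2.1) converts any procedure with risk at most $-g$ into one with confidence coefficient at least $g$: the reported set is discarded with probability equal to its size. This cannot be done when the size depends on the unknown parameter. So although the equivalence theorems of Casella and Hwang hold for both kinds of weight, the largest possible failure of equivalence differs by a factor of two.

## 3. The Multivariate Normal Distribution

Let $X\sim N(\theta,\sigma^2I)$ in $R^p$, and independently let $\nu S^2\sim\sigma^2\chi^2_\nu$. Fix integers $p,\nu\ge1$ and $0<\alpha<1$. The usual set is $C^0=\{\theta:|\theta-x|\le cs\}$, where $P(F_{p,\nu}\le c^2/p)=1-\alpha$. Put
$$n=p+\nu,\qquad \Lambda=\tfrac12\log(1+c^2/\nu),\qquad q=\frac{c^2}{\nu+c^2}.$$
The loss is
$$\frac{k}{\sigma^p}\mathrm{Vol}(C)-I_\theta(C),\qquad k=(2\pi)^{-p/2}e^{-n\Lambda},\tag{3.1}$$
where $I_\theta(C)$ indicates that $\theta\in C$. This is the value of $k$ for which $C^0$ is $k$-minimax (Casella and Hwang (1991, Theorem 3.3)). As $\alpha$ varies, $k$ ranges over $(0,(2\pi)^{-p/2})$.

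The set $C^0$ has constant expected size $V_0=kE\,\mathrm{Vol}(C^0)/\sigma^p$ and constant risk $r_0=V_0-(1-\alpha)$. Define the *gain* of a procedure by $\Delta(\theta,\sigma)=r_0-R(\theta,\sigma)$, write $\eta=\theta/\sigma$, and set
$$\kappa=pV_0,\qquad A=\frac{2\kappa\Lambda^2}{nq}.\tag{3.2}$$

The constant $\Lambda$ measures a discrepancy between the two components of the loss. Expected volume weights the distribution of $S$ by $s^p$. Coverage at the boundary of $C^0$ weights it by $s^pe^{-c^2s^2/2\sigma^2}$. The second weighted distribution is the first rescaled by $e^{-\Lambda}$. A radius that increases with $\log(|x|/s)$ therefore adds more coverage than it costs in size. The next two lemmas bound this effect from both sides.

**Lemma 3.1.** *Let $\beta$ be continuous on a compact interval $I\subset(0,\infty)$. Suppose that along a sequence $L\to\infty$ there are procedures with*
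$$\Delta(\theta,\sigma)\ge\beta(y)/L^2\quad\text{whenever}\quad y=L^{-1}\log|\eta|\in I .$$
*Then every Lipschitz $\psi\ge0$ that vanishes outside $I$ satisfies*
$$\int\beta\psi^2\,dy\le A\int(\psi')^2\,dy .\tag{3.3}$$
*If the procedures also have coverage at least $1-\alpha$ at these parameter values, then (3.3) holds with $\min(\psi',0)$ in place of $\psi'$.*

For the construction, let $f\in C^2[0,\infty)$ be such that $(1+y)^{1+i}f^{(i)}(y)$ is bounded for $i=0,1,2$. For $L\ge1$, $M>0$, $\ell\ge0$ and $u\in R^p$, put
$$B(\ell)=\frac{f(\ell/L)}{L},\qquad \epsilon(\ell)=\frac1{L+\ell},\qquad \ell(u)=\tfrac12\log(1+|u|^2),\qquad J(u)=\frac{u}{\sqrt{1+|u|^2}} .$$
With $b(u)=B(\ell(u))$ and $a(u)=M\epsilon(\ell(u))^2J(u)$, define the sphere
$$C^{f}=\{\theta:\ |\theta-x+s\,a(x/s)|\le cs\,e^{b(x/s)}\}.\tag{3.4}$$

**Lemma 3.2.** *Given $f$ and $\delta>0$, there is an $M$ such that for all sufficiently large $L$, and all $\eta$, the set $C^f$ satisfies*
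$$\Delta\ge\kappa\{\Lambda B'-\tfrac12nqB^2\}-\delta\epsilon^2,\qquad P=1-\alpha+\kappa B+O(\epsilon^2).\tag{3.5}$$
*Here $B$, $B'$ and $\epsilon$ are evaluated at $\ell(\eta)$, and the $O$ term is uniform in $\eta$ and $L$. For fixed $L$, moreover, $\Delta=\kappa\{\Lambda B'-\frac12nqB^2\}+o(\epsilon^2)$ as $|\eta|\to\infty$.*

Now restrict the parameter to $\Omega_m=\{(\theta,\sigma):|\theta|\le m\sigma\}$. Let $r_m$, $v_m(\alpha)$ and $r_m^*$ be the values of Definition 2.1 on $\Omega_m$. Let $r_m^\alpha$ be the minimax risk on $\Omega_m$ among procedures whose coverage is at least $1-\alpha$ there. The componentwise problem allows different priors for size and for coverage, and these can be chosen to cancel the rescaling by $e^{-\Lambda}$. This leads to a much stronger lower bound.

**Lemma 3.3.** *There is a constant $K$ such that $r_m^*\ge r_0-K/m^2$ for all $m\ge1$.*

**Theorem 3.1.** *Fix $p$, $\nu$ and $\alpha$, and let $m\to\infty$. Then*
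$$\text{(i)}\quad r_0-r_m\sim\frac{\pi^2A}{(\log m)^2},\qquad\qquad\text{(ii)}\quad r_0-r_m^\alpha\sim\frac{\pi^2A}{4(\log m)^2},$$
*and there are positive constants $K_1,K_2$ such that, for large $m$,*
$$\text{(iii)}\quad \frac{K_1}{m^2}\le V_0-v_m(\alpha)\le r_0-r_m^*\le\frac{K_2}{m^2}.$$

**Proof.** Suppose that a gain of $\beta/(\log m)^2$ throughout $\Omega_m$ is attainable along a sequence $m\to\infty$. Apply Lemma 3.1 with $L=\log m$, $I=[y_0,1]$ and $\psi(y)=\sin\{\pi(y-y_0)/(1-y_0)\}$ on $I$. Letting $y_0\downarrow0$ gives $\beta\le\pi^2A$.

If the coverage is at least $1-\alpha$, use instead $\psi(y)=\min\{(y-y_0)/y_0,\ \cos(\pi y/2)\}$ on $I$. Then $\int\min(\psi',0)^2\le\pi^2/8$, while $\int\psi^2\to1/2$ as $y_0\downarrow0$. Hence $\beta\le\pi^2A/4$.

To attain these bounds, take $L=\frac12\log(1+m^2)$, so that $\ell(\eta)\le L$ on $\Omega_m$. Let
$$f(y)=\frac{2\Lambda\omega}{nq}\tan\{\omega(y-y_1)\},\qquad0\le y\le1,$$
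extended to a compactly supported $C^2$ function. On $[0,1]$ we have $\kappa\{\Lambda f'-\frac12nqf^2\}=A\omega^2$. By (3.5), $\Delta\ge(A\omega^2-\delta)/L^2$ on $\Omega_m$ for large $m$.

For (i), take $y_1=1/2$ and any $\omega\in(0,\pi)$. For (ii), take any $\omega\in(0,\pi/2)$, and take $y_1<0$ with $\omega(1-y_1)<\pi/2$. Then $f$ is bounded below by a positive constant on $[0,1]$. By (3.5), the coverage exceeds $1-\alpha$ on $\Omega_m$ for large $m$. Since $\delta$ is arbitrary, (i) and (ii) follow.

In (iii), the last inequality is Lemma 3.3 and the middle one follows from Definition 2.1. For the first, consider the sphere with center $(1-\delta)x$ and radius $(1-\delta/2)cs$, where $0<\delta\le1/2$. Take $\sigma=1$, and put $Z=X-\eta$ and $\zeta=\delta\eta/(1-\delta)$. The sphere covers $\eta$ whenever $|Z-\zeta|\le(1+\delta/2)cS$. By symmetry of $Z$,
$$P(|Z-\zeta|\le t)=e^{-|\zeta|^2/2}E[\cosh(\zeta\cdot Z);|Z|\le t]\ge e^{-|\zeta|^2/2}P(|Z|\le t).$$
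On $\Omega_m$ we have $|\zeta|\le2\delta m$. Since $|Z|/S$ has a positive continuous density at $c$, the coverage is at least $1-\alpha+K'\delta-2\delta^2m^2$ for some $K'>0$ and all small $\delta$. The choice $\delta=K'/(2m^2)$ keeps the level and gives expected size $(1-\delta/2)^pV_0$. $\square$

**Corollary 3.1.** *The minimax gap on $\Omega_m$ is asymptotic to $\pi^2A/(\log m)^2$. For all large $m$, the class $\mathcal G_k\cap\mathcal G^*$ is empty at every confidence level, and no $k$-minimax procedure has confidence coefficient $1-\alpha$ or more.*

**Proof.** The first two claims follow from (i) and (iii), and the last from (i) and (ii). $\square$

We return to the unrestricted parameter space, where $C^0$ is minimax, and ask how much better than $C^0$ another procedure can be.

**Theorem 3.2.** *Fix $p$, $\nu$ and $0<k<(2\pi)^{-p/2}$, with $\alpha$ determined by (3.1).*

(i) *Every procedure satisfies $\liminf_{|\eta|\to\infty}(\log|\eta|)^2\,\Delta(\theta,\sigma)\le A/4$. If its coverage is everywhere at least $1-\alpha$, this lower limit is at most $0$.*

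(ii) *There is a sphere of the form (3.4) with $\Delta>0$ everywhere and $(\log|\eta|)^2\Delta\to A/4$ as $|\eta|\to\infty$. In particular, $C^0$ is inadmissible under (3.1).*

**Proof.** Suppose that $\Delta\ge\beta_0/(\log|\eta|)^2$ for all large $|\eta|$, where $\beta_0>0$. Lemma 3.1 then applies on every $I$, with $\beta(y)=\beta_0/y^2$. Take $\psi(y)=y^{1/2}h(\log y)$, with $h\ge0$ Lipschitz and compactly supported. Then (3.3) becomes
$$\beta_0\int h^2\le A\int\{(h')^2+h^2/4\}.$$
Dilating $h$ gives $\beta_0\le A/4$. This is the usual proof that the constant in Hardy's inequality is sharp.

Under the coverage constraint, take $\psi(y)=\min\{y-1,\,1,\,2-y/N\}_+$. As $N\to\infty$, the left side of the modified (3.3) stays above a positive constant, while the right side is $A/N$. This contradiction completes the proof of (i).

For (ii), take $f(y)=-\Lambda/\{nq(1+y)\}$. Then $B=-\Lambda\epsilon/(nq)$ and $\kappa\{\Lambda B'-\frac12nqB^2\}=A\epsilon^2/4$. Apply Lemma 3.2 with $\delta=A/8$ and a fixed large $L$. $\square$

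**Remark.** By (3.5), the sphere in Theorem 3.2(ii) has coverage below $1-\alpha$, by an amount of order $1/\log|\eta|$ for large $|\eta|$. Part (i) shows that such a gain requires some loss of coverage. There is therefore no conflict with the theorem of Leeb and Kabaila (2017). For fixed $p$ and $\alpha$, the constant $A$ is of order $\nu^{-2}$, so the logarithmic effect is due to the estimation of $\sigma$. Our expansions are not claimed to be uniform in $p$, $\nu$ or $\alpha$, and Theorem 3.1(iii) determines the order but not the constant.

## Appendix: Risk Bounds and Expansions

Throughout, $K$ denotes constants that may depend on $p,\nu,\alpha$ and on the fixed functions and constants in each proof, but not on $L$, $m$ or $\eta$. Let $\omega_p$ be the volume of the unit ball.

The following variables are independent: $Z$ is standard normal with density $\phi$, $U$ is uniform on the unit sphere, $\nu S^2\sim\chi^2_\nu$, and $\nu T^2\sim\chi^2_n$. The law of $T$ is that of $S$ weighted by $s^p$. With $\Lambda_w=\frac12\log(1+|w|^2/\nu)$, the density of $Z/S$ is
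$$p_\nu(w)=E(S^p)\,E\phi(Tw)=E(S^p)(2\pi)^{-p/2}e^{-n\Lambda_w}.$$
Its value on $|w|=c$ is $p_c=kE(S^p)$. Hence $V_0=\omega_pc^pp_c$ and $\kappa=p\omega_pc^pp_c$.

A scale equivariant procedure has the form $\mu(x/s,\theta/s)$. Its size and coverage depend only on $\eta$, and are given by
$$V(\eta)=p_c\int E\,\mu\Big(\frac{\eta+Z}T,\frac{\eta+Z}T-w\Big)dw,\tag{A.1}$$
$$P(\eta)=E(S^p)\int E\Big[\phi(Tw)\,\mu\Big(\frac\eta T+w,\frac\eta T\Big)\Big]dw.\tag{A.2}$$
The set $C^0$ corresponds to $\mu(u,t)=1\{|u-t|\le c\}$. The first lemma is an approximate form of the Hunt–Stein argument (Kiefer (1957)).

**Lemma A1.** *Given a procedure $\lambda$ and $D,\delta>0$, there are a number $N$ and an equivariant procedure $\mu$, vanishing for $|u-t|>D$, such that for all $\eta$*
$$V(\eta,\mu)\le\bar V(\eta)+\delta,\qquad P(\eta,\mu)\ge\bar P(\eta)-P(|Z|/S>D)-\delta .$$
*Here $\bar V(\eta)$ and $\bar P(\eta)$ are the size and coverage of $\lambda$ at $(\sigma\eta,\sigma)$, averaged over $\log\sigma$ uniform on $[-N,N]$.*

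**Proof.** Replace $\lambda$ by $\lambda\,1\{|x-\theta|\le Ds\}$. This does not increase the size, and it reduces the coverage by at most $P(|Z|/S>D)$. Put
$$\mu_z(u,t)=\frac1{2N}\int_{-N}^N\lambda(e^{y+z}u,\,e^{y+z},\,e^{y+z}t)\,dy,\qquad\mu=\mu_0 .$$
With $X=\eta+Z$, the averaged coverage is $E\mu_{\log S}(X/S,\eta/S)$, and the averaged size is $kE[S^p\int\mu_{\log S}(X/S,t)\,dt]$. Since $|\mu_z-\mu|\le|z|/N$, replacing $\mu_{\log S}$ by $\mu$ changes these by at most $E|\log S|/N$ and $k\omega_pD^pE(S^p|\log S|)/N$, respectively. Take $N$ large. $\square$

**Lemma A2.** *Let $\tau_0,\tau_1\ge0$ be functions in $L^3$ of a Euclidean space, with $\|\tau_1^3-\tau_0^3\|_1\le d$ and $\|\tau_1-\tau_0\|_3\le d$. For $z\ne0$, let $H$ be the integral of the positive part of $e^{-z}\tau_1^3-\tau_0^3$ if $z>0$, and of its negative part if $z<0$. Then for every measurable $h$ with values in $[0,1]$,*
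$$\int(h-1\{z<0\})(e^{-z}\tau_1^3-\tau_0^3)\le H\le e^{-z_+}\min\{d,\ d^3(1+2/|z|)^2\}.\tag{A.3}$$

**Proof.** The first inequality holds pointwise under the integral. For the second, let $z>0$ and $t=e^{-z/2}$. The bound $e^{-z}d$ is immediate. Convexity of the cube gives
$$\tau_1^3\le t^{-2}\tau_0^3+(1-t)^{-2}|\tau_1-\tau_0|^3 ,$$
and $(1-t)^{-1}\le1+2/z$. Multiplying by $t^2$ and integrating gives the other bound. For $z<0$, take out the factor $e^{-z}$ and exchange $\tau_0$ and $\tau_1$. $\square$

**Proof of Lemma 3.1.** Fix $\delta>0$, and put $\tau=(\psi^{2/3}-\delta)_+$ and $g=\tau^3$. Then $\tau$ is Lipschitz, with support in the interior of $I$. In the unconstrained case put $g_L=g$. In the constrained case put
$$g_L(y)=\max\{g(y),\,g(y+\Lambda/L)\}.$$
In both cases $g_L\ge g$, and $g_L$ is supported in $I$ for large $L$.

Apply Lemma A1 with $D=L^3$ and tolerance $L^{-3}$, noting that $P(|Z|/S>D)=O(1/D)$. Let $V[y]$ and $P[y]$ be the size and coverage of the resulting $\mu$ at $\eta=e^{Ly}U$, averaged over $U$. The hypotheses give
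$$L^{-2}\int\beta g\le\int\{P[y]-(1-\alpha)\}g_L\,dy-\int\{V[y]-V_0\}g\,dy+O(L^{-3}).\tag{A.4}$$

Define
$$h_w(y)=E\,\mu(e^{Ly}U/T+w,\ e^{Ly}U/T),\qquad z_w=n(\Lambda_w-\Lambda).$$
Weighting the law of $T$ by $\phi(Tw)$ gives the law of $e^{-\Lambda_w}T$. So (A.2) becomes
$$P[y]=p_c\int e^{-z_w}h_w(y+\Lambda_w/L)\,dw .$$

The measure $g(y)\,dy$ induces the density $\Pi(\eta)=g(L^{-1}\log|\eta|)/(Lp\omega_p|\eta|^p)$. It satisfies $\int|\nabla\Pi|\le Ke^{-y_0L}$, where $y_0=\min I$. In (A.1), translate $\eta$ by $Tw-Z$. For each $|w|\le D$ this changes the integral against $\Pi$ by at most $E|Tw-Z|\int|\nabla\Pi|$. Hence
$$\int V[y]\,g\,dy=p_c\iint h_w\,g\,dy\,dw+O(D^{p+1}e^{-y_0L}).$$

For $C^0$ these two formulas hold exactly, with $h_w=1\{z_w\le0\}$. The right side of (A.4) is therefore
$$p_c\iint(h_w(y)-1\{z_w<0\})\{e^{-z_w}g_L(y-\Lambda_w/L)-g(y)\}\,dy\,dw+O(L^{-3}).$$
By Lemma A2, this is at most $p_c\int H_w\,dw+O(L^{-3})$, where $H_w$ satisfies (A.3) with $z=z_w$ and $d=K(1+\Lambda_w)/L$.

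The region $|z_w|>n\Lambda/2$ contributes $O(L^{-3})$, because $\int e^{-z_w}(1+\Lambda_w)^3dw<\infty$. On the remaining shell, integrate out the direction of $w$ and substitute $z_w=\zeta/L$. At $|w|=c$ we have $dz_w/d\log|w|=nq$. So $p_c\,dw$ becomes $\{\kappa/(nq)+o(1)\}\,d\zeta/L$ for each fixed $\zeta$, and the factor in braces is bounded on the shell. Also, (A.3) gives $LH_w\le K\min(1,\zeta^{-2})$ there.

For fixed $\zeta$,
$$L\{e^{-z_w}g_L(\cdot-\Lambda_w/L)-g\}\to-\zeta g-\Lambda\dot g\quad\text{in }L^1,$$
where $\dot g=g'$ in the unconstrained case and $\dot g=\min(g',0)$ in the constrained case. Where $g>0$,
$$\int_0^\infty(-\zeta g-\Lambda\dot g)_+\,d\zeta+\int_{-\infty}^0(\zeta g+\Lambda\dot g)_+\,d\zeta=\frac{\Lambda^2\dot g^2}{2g},$$
and $\dot g=0$ almost everywhere on $\{g=0\}$. Multiplying (A.4) by $L^2$ and using dominated convergence, we obtain
$$\int\beta g\le\frac{\kappa\Lambda^2}{2nq}\int_{g>0}\frac{\dot g^2}{g}=\frac A4\int_{g>0}\frac{\dot g^2}g .$$

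Finally, on $\{g>0\}$ we have $g'/(2\sqrt g)=\tau^{1/2}\psi^{-1/3}\psi'$, and $0\le\tau^{1/2}\psi^{-1/3}\le1$. Letting $\delta\downarrow0$ proves both assertions. $\square$

**Proof of Lemma 3.2.** Fix $M$ for the moment. We use the following elementary bounds:
$$|B^{(i)}|\le K\epsilon^{1+i}\ \ (i\le2),\qquad\epsilon(\ell')\le(1+|\ell-\ell'|)\,\epsilon(\ell),$$
$$|\ell(u)-\ell(u')|\le|u-u'|,\qquad|\ell(u/s)-\ell(u)|\le|\log s|.\tag{A.5}$$
Also, $J$ is bounded and Lipschitz. Take $L$ so large that $|a|\le1$ and $|b|\le\log2$ everywhere.

*The boundary of the coverage event.* Take $\sigma=1$, and write $t=\eta/S$, $Z/S=zU$ with $z\ge0$, and $\epsilon_t=\epsilon(\ell(t))$. The set $C^f$ covers $\eta$ exactly when
$$|zU-a(t+zU)|\le c\exp b(t+zU).\tag{A.6}$$
This fails if $z>2c+1$. On $0\le z\le2c+1$ we have $b=O(\epsilon_t)$ and $a=O(\epsilon_t^2)$, and both have derivatives in $z$ of order $\epsilon_t^2$. So (A.6) holds if $z<c-K\epsilon_t$, and it fails if $z>c+K\epsilon_t$.

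Between these limits, the argument $t+zU$ may be replaced by $t+cU$ with error $O(\epsilon_t^3)$, and $|zU-a|=z-U\cdot a+O(\epsilon_t^4)$. Put
$$v=b(t+cU)+c^{-1}U\cdot a(t+cU).$$
Then (A.6) holds for $z\le c\exp(v-K\epsilon_t^3)$ and fails for $z>c\exp(v+K\epsilon_t^3)$.

*Coverage.* Let $F_s(v)=P(|Z|\le cse^v)$. Its first three derivatives are bounded uniformly in $s$ and $v$, since it is a translate of the distribution function of $\log|Z|$. Conditioning on $S$ and $U$ gives $P(\eta)=EF_S(v)+O(E\epsilon_t^3)$.

From now on $\ell=\ell(\eta)$, and $B,B',\epsilon$ are evaluated at $\ell$. By (A.5) and Taylor's formula,
$$v=B+B'\{\ell(t+cU)-\ell\}+M\epsilon^2c^{-1}U\cdot J(t+cU)+O^*,\qquad v^2=B^2+O^* ,$$
and $|v|^3+\epsilon_t^3=O^*$. Here $O^*$ is bounded by $K\epsilon^3$ times a fixed power of $1+|\log S|$, so its expectation is $O(\epsilon^3)$.

Differentiating $EF_S(v)=\int_{|w|\le ce^v}p_\nu(w)\,dw$ gives
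$$EF_S'(0)=\kappa,\qquad EF_S''(0)=\kappa(p-nq).$$
Weighting the law of $S$ by $F_S'(0)$, which is proportional to $S^pe^{-c^2S^2/2}$, gives the law of $e^{-\Lambda}T$. Put $\tilde t=e^\Lambda\eta/T$ and $Q(\eta)=c^{-1}E[U\cdot J(\tilde t+cU)]$. Then
$$P(\eta)=1-\alpha+\kappa\Big[B+B'\{E\ell(\tilde t+cU)-\ell\}+M\epsilon^2Q(\eta)+\tfrac12(p-nq)B^2\Big]+O(\epsilon^3).\tag{A.7}$$
This proves the second statement in (3.5).

*Size.* We have $V(\eta)=V_0E\exp\{p\,b((\eta+Z)/T)\}$. Since $|\ell((\eta+Z)/T)-\ell|\le|Z|+|\log T|$, the same expansion gives
$$V(\eta)=V_0+\kappa\Big[B+B'\{E\ell((\eta+Z)/T)-\ell\}+\tfrac12pB^2\Big]+O(\epsilon^3).$$
Subtracting this from (A.7) yields
$$\Delta=\kappa\{\Lambda^*(\eta)B'-\tfrac12nqB^2+M\epsilon^2Q(\eta)\}+O(\epsilon^3),\tag{A.8}$$
where $\Lambda^*(\eta)=E[\ell(\tilde t+cU)-\ell((\eta+Z)/T)]$.

*Choice of $M$.* The functions $\Lambda^*$ and $Q$ are continuous and do not depend on $L$ or $M$. By (A.5) and dominated convergence, $\Lambda^*(\eta)\to\Lambda$ as $|\eta|\to\infty$. By symmetry of $U$,
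$$Q(\eta)=(2c)^{-1}E[U\cdot\{J(\tilde t+cU)-J(\tilde t-cU)\}].$$
This tends to $0$ as $|\eta|\to\infty$. It is strictly positive, because $J$ is the gradient of the strictly convex function $(1+|u|^2)^{1/2}$.

Write $|B'|\le K_f\epsilon^2$, where $K_f$ depends only on $f$. By compactness, we can choose $M$ so that
$$MQ(\eta)\ge K_f|\Lambda^*(\eta)-\Lambda|-\frac{\delta}{2\kappa}\qquad\text{for all }\eta .$$
For large $L$, the remainder in (A.8) is at most $\delta\epsilon^2/2$ in absolute value. This proves the first statement in (3.5). The final assertion of the lemma follows from (A.8) and the limits of $\Lambda^*$ and $Q$. $\square$

**Proof of Lemma 3.3.** By Lemma A1, with $D$ large and $\delta$ small, it is enough to treat equivariant procedures. Let $\xi$ have density $g=\tau^3$, where $\tau\ge0$ is Lipschitz and vanishes outside $|\xi|\le1/2$. Put $Y=m\xi+Z$ and $\rho=e^{-\Lambda}$. We average the size over $\eta=m\xi$ and the coverage over $\eta=\rho Y$. Since $|\rho Y|\le m$ unless $|Z|>m/2$,
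$$\inf_{\Omega_m}P-\sup_{\Omega_m}V\le EP(\rho Y)-EV(m\xi)+P(|Z|>m/2).\tag{A.9}$$

The density $p_T$ of $T$ satisfies $\rho\,p_T(\rho t)=\rho^ne^{\rho^2c^2t^2/2}p_T(t)$. Substituting $\rho T$ for $T$ in (A.2) therefore gives
$$EP(\rho Y)=p_c\int E[e^{-z}\mu(Y/T+w,\,Y/T)]\,dw,\qquad z=\tfrac12\rho^2T^2(|w|^2-c^2).$$
For given $w$ and $T$, let $h(\xi)$ be the expectation over $Z$ of $\mu(Y/T,\,Y/T-w)$. Subtract (A.1), and then subtract the same identities for $C^0$. The result is
$$EP(\rho Y)-EV(m\xi)+r_0=p_c\,E\iint(h-1\{z<0\})\{e^{-z}g(\xi-Tw/m)-g(\xi)\}\,d\xi\,dw .$$
By Lemma A2, the right side is at most $p_cE\int H\,dw$, where $H$ satisfies (A.3) with $d=KT|w|/m$. Taking the geometric mean of the two bounds in (A.3) also gives $H\le e^{-z_+}d^2(1+2/|z|)$.

Outside the shell $c/2\le|w|\le2c$ we have $|z|\ge\frac38\rho^2T^2|w|^2$. Hence $H\le Km^{-2}e^{-z_+}(1+T^2|w|^2)$ there, and this region contributes at most $Km^{-2}(1+T^2+T^{-p})$.

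On the shell, $d\le d_1=KT/m$. The part with $|z|>1$ contributes at most $Kd_1^2$. On the part with $|z|\le1$, change from $|w|$ to $z$, with Jacobian at most $KT^{-2}$. Its contribution is at most
$$KT^{-2}\int_{-\infty}^\infty\min(d_1,\ 9d_1^3/z^2)\,dz\le Km^{-2}.$$

Both $ET^2$ and $ET^{-p}=1/E(S^p)$ are finite, so $E\int H\,dw\le Km^{-2}$. The last term of (A.9) is also $O(m^{-2})$, and the lemma follows. $\square$
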